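\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\cc}{\bm{c}}
\newcommand{\dd}{\bm{d}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Equilibration of Coordinating Populations under Simultaneous Revisions: A Sharp Threshold at Three Quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Populations of coordinating agents are known to equilibrate almost surely when the agents revise their choices one at a time and in random order. We determine how far the one-at-a-time assumption can be relaxed. Suppose that at each step a random group of exactly $k$ of the $n$ agents revises simultaneously, every such group having a probability bounded away from zero. We prove that all coordinating populations almost surely equilibrate if and only if $k\leq(3n+1)/4$. Up to this threshold, a binary population can be led from any state to an equilibrium in at most $4n(n+1)$ steps. Beyond it, a suitably initialized network of identical best-responders oscillates whichever groups are activated. The threshold follows from an exact criterion for all families of groups that are invariant under relabeling the agents or closed under enlarging the groups. The positive results extend to monotone protocols on finite totally ordered choice sets, such as largest best response in supermodular games. We also prove a lower bound for arbitrary families: one that equilibrates all binary coordinating populations must contain more than $(n/4)^{1/3}$ groups.
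\end{abstract}

\begin{IEEEkeywords}
Coordinating populations, simultaneous revisions, equilibration, best-response, monotone networks, supermodular games.
\end{IEEEkeywords}

\section{Introduction}
Many collective decisions are revised in batches. Firms set prices at the start of a season, commuters pick their routes every morning, and devices in a network update on shared clock ticks. Individuals who move together react to a situation that they are themselves changing, so even those who only wish to agree may keep missing each other. How much simultaneity can a population bear and still settle?

In the standard model, each agent has a revision protocol, and an activation sequence decides who applies it at each time. Sakhaei, Maleki and Ramazi \cite{source} call an agent \emph{coordinating} if her tendency can move to a choice only when somebody has newly adopted that choice. They prove, without a potential function, that a population of such agents almost surely equilibrates when a single random agent is active at a time. With two choices, these populations are the monotone Boolean networks, for which single-agent paths to a fixed point were constructed in \cite{melliti13,aracena}. Similar paths exist in games with strategic complementarities \cite{friedman,kukushkin}.

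At the other extreme, when everybody is active at every step, even threshold networks can oscillate \cite{goles}. Intermediate schemes have been studied for logit response \cite{alos}, Boolean networks \cite{noual}, and networks of conformists \cite{ramazi}. They inherit almost sure equilibration from the single-agent case as long as each agent retains a chance of acting alone. The closest work to ours is that of Coucheney, Durand, Gaujal and Touati \cite{coucheney}, who characterize the families of revising groups under which best response converges in all potential games. The family must be \emph{separable}: repeatedly deleting an agent who forms a group by herself must delete everybody. In particular, some group must be a singleton. To our knowledge, no general equilibration result was available for coordinating populations in which nobody ever acts alone.

We show that these populations tolerate very large groups, and we find the exact limit. If all groups of $k$ agents, and only those, can become active, then every coordinating population of $n$ agents almost surely equilibrates if and only if $k\leq(3n+1)/4$ (Theorem~\ref{th:quarters}). The case $k=1$ is \cite[Theorem~1]{source}. More generally, consider a family of groups that is invariant under relabeling the agents or closed under enlarging the groups. Equilibration can then fail exactly when the agents can be divided into two sides such that any two groups share an agent on each side (Theorem~\ref{th:criterion}). Otherwise, for a fixed number of choices, an equilibrium is reachable in $O(n^2)$ steps. The single-agent arguments rely on moves that change the state in one direction only, and such moves need not exist when $k>n/2$. Instead, we steer two hypothetical runs of the population until an equilibrium is trapped between them.

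Finally, we drop all structural assumptions and ask how few groups suffice. Although logarithmically many groups can distinguish all agents from one another, we show that more than $(n/4)^{1/3}$ are needed to equilibrate all binary coordinating populations (Theorem~\ref{th:few}). We do not know whether this last bound is tight.

\section{Coordinating populations under group activation}
The agents $\N=\{1,\ldots,n\}$ select from the choices $\C=\{0,\ldots,q-1\}$, $q\geq2$. The population is \emph{binary} if $q=2$. At the state $\x\in\C^n$, agent $i$ tends to choose $f_i(\x)\in\C$. We write $F=(f_1,\ldots,f_n)$ and call $\x$ an \emph{equilibrium} if $F(\x)=\x$.

A \emph{group} is a nonempty set $B\subseteq\N$. Activating $B$ takes $\x$ to the state $F_B(\x)$ with entries
\[
 F_B(\x)_i=\begin{cases}f_i(\x)& i\in B,\\ x_i& i\notin B.\end{cases}
\]
We fix a nonempty \emph{family} $\G$ of groups that can become active. An \emph{activation sequence} $(A_t)_{t\geq0}$, $A_t\in\G$, generates the dynamics $\x(t+1)=F_{A_t}(\x(t))$. A \emph{random activation sequence} is one that satisfies the following counterpart of \cite[Assumption~1]{source}.

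\begin{assumption}\label{as:random}
For some $K>0$, every $B\in\G$, and every $t$, the conditional probability of $A_t=B$ given the past is at least $K$.
\end{assumption}

The population \emph{almost surely equilibrates under $\G$} if, for every initial state and every random activation sequence, it reaches an equilibrium with probability one. Leaving some randomly chosen agent out at each step is not enough for this.

\begin{example}\label{ex:five}
Six agents form the sides $\{1,2,3\}$ and $\{4,5,6\}$, and each tends to the majority choice of the opposite side. Start at $(111\,|\,000)$ and activate five agents at a time. One inactive agent cannot affect either majority. Hence the two majorities swap at every step, and the population never equilibrates.
\end{example}

Slightly smaller groups break the oscillation.

\begin{example}
In Example~\ref{ex:five}, activate four agents at a time. The group $\{3,4,5,6\}$ leads to $(110\,|\,111)$, and a second activation of this group leads to the equilibrium $(111\,|\,111)$. Every possible first step makes agents switch in both directions.
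\end{example}

In Example~\ref{ex:five}, any two groups overlap on each side. This turns out to be the relevant property.

\begin{definition}[Split family]
The family $\G$ is \emph{split} if there are disjoint sets $L,R\subseteq\N$ such that $B\cap B'$ meets both $L$ and $R$ for all $B,B'\in\G$, including $B=B'$.
\end{definition}

Enlarging $L$ preserves the condition, so one may take $L\cup R=\N$. We mostly consider two kinds of families. A family is \emph{symmetric} if membership in it depends only on the size of a group. It is \emph{upward closed} if every superset of a member is a member, as when a revision round takes place whenever a quorum is present.

\subsection{Coordinating versus monotone protocols}
For states $\y,\z$, let $\K(\z,\y)=\{z_j\mid j\in\N,\ z_j\neq y_j\}$.

\begin{definition}[Coordinating population \cite{source}]
The population is \emph{coordinating} if, for all $i\in\N$ and $\y,\z\in\C^n$,
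\begin{equation}\label{eq:coord}
 f_i(\z)\in\{f_i(\y)\}\cup\K(\z,\y).
\end{equation}
\end{definition}

We compare states entrywise and write $\vee$ and $\wedge$ for the entrywise maximum and minimum. The population is \emph{monotone} if $\y\leq\z$ implies $F(\y)\leq F(\z)$.

\begin{proposition}\label{pr:monotone}
Every coordinating population is monotone, and every binary monotone population is coordinating.\footnote{The plurality rule of \cite[Example~3]{source} is not monotone, but it does not satisfy \eqref{eq:coord} either: moving two agents from the first choice to the third changes the counts $(5,4,0)$ to $(3,4,2)$ and makes the second choice win.}
\end{proposition}
\begin{IEEEproof}
Suppose that \eqref{eq:coord} holds, $\y\leq\z$, and $a=f_i(\z)<f_i(\y)=b$. Let $w_j=a$ if $z_j=a$, and $w_j=b$ otherwise. Then $a\notin\K(\z,\bm w)$, so $f_i(\bm w)=a$. If $y_j=b$, then $z_j\geq b>a$ and $w_j=b$. Hence $b\notin\K(\y,\bm w)$, so $f_i(\bm w)=b$, a contradiction.

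Now let the population be binary and monotone. If $f_i(\z)=1\notin\K(\z,\y)$, then $\z\leq\y$, so $f_i(\y)=1$. The case $f_i(\z)=0$ is symmetric. Thus \eqref{eq:coord} holds.
\end{IEEEproof}

\section{Convergence}\label{sec:convergence}
We first show that a split family always fails. The construction uses the principle behind quorum systems \cite{gifford}: a value written on one set can be read from any set that intersects it. Let $\one_L$ be the binary state at which exactly the agents in $L$ choose $1$.

\begin{lemma}\label{le:split}
If $\G$ is split, then some binary coordinating population has a state from which no activation sequence reaches an equilibrium.
\end{lemma}
\begin{IEEEproof}
Let the partition $L,R$ of $\N$ split $\G$. For $i\in R$, set $f_i(\x)=1$ exactly when there is a $B\in\G$ such that all agents in $B\cap L$ choose $1$. For $i\in L$, do the same with $B\cap R$. The population is monotone, hence coordinating.

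Suppose that $\x$ agrees with $\one_L$ on some $B\in\G$. Then all agents in $R$ tend to $1$. Every $B'\in\G$ contains an agent of $B\cap R$, who chooses $0$, so all agents in $L$ tend to $0$. Thus $F(\x)=\one_R\neq\x$, and the next state agrees with $\one_R$ on the activated group. The same holds with $L$ and $R$ exchanged. So no equilibrium is reachable from $\one_L$.
\end{IEEEproof}

For the converse, fix a monotone population. A \emph{box} is a set $[\bm a,\bm b]=\{\x\mid\bm a\leq\x\leq\bm b\}$ with $\bm a\leq\bm b$. Its \emph{height} is $H=\sum_i(b_i-a_i)$, and it is \emph{invariant} if $F$ maps it into itself. A nondecreasing or nonincreasing sequence in the box changes at most $H$ times. The whole state space is an invariant box of height $n(q-1)$.

Call $S\subseteq\N$ \emph{avoidable} if some member of $\G$ is disjoint from $S$. For such $S$, define
\[
 F^+_S(\x)_i=\begin{cases}\max\{x_i,f_i(\x)\}& i\in S,\\ f_i(\x)& i\notin S,\end{cases}
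\]
and define $F^-_S$ likewise with the minimum. Under $F_S^+$, everybody revises except that the agents in $S$ are kept from moving down. Both maps are monotone, and $F^+_\emptyset=F^-_\emptyset=F$. An invariant box is closed under these maps, under every $F_B$, and under $\vee$ and $\wedge$.

An \emph{upper path} from $\x$ is a sequence with $\cc(0)=\x$ and $\cc(t+1)=F^+_{S_t}(\cc(t))$ for avoidable sets $S_t$. A \emph{lower path} $\dd$ is defined in the same way with $F^-$. The actual dynamics can keep up with either kind of path.

\begin{lemma}\label{le:follow}
Let $\G$ be symmetric or upward closed, and let $\x$ lie in an invariant box of height $H$. For every upper path $\cc$ from $\x$ and every $T\geq0$, some activation sequence leads from $\x$ either to a state $\y\geq\cc(T)$ in $T$ steps or to an equilibrium in at most $T+2H$ steps. The same holds for a lower path $\dd$, with $\y\leq\dd(T)$.
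\end{lemma}
\begin{IEEEproof}
By symmetry, consider an upper path. Let
\[
 U^-(\y)=\{i\mid f_i(\y)<y_i\},\quad U^+(\y)=\{i\mid f_i(\y)>y_i\}.
\]
Suppose that $\y\geq\cc(t)$ has been reached at time $t<T$. If $B\in\G$ satisfies
\begin{equation}\label{eq:idle}
 S_t\cap U^-(\y)\subseteq\N\setminus B\subseteq U^-(\y),
\end{equation}
then $F_B(\y)\geq F^+_{S_t}(\y)\geq\cc(t+1)$, and we can proceed to time $t+1$. If $\G$ is upward closed, take $B=\N\setminus(S_t\cap U^-(\y))$, which contains a member of $\G$ because $S_t$ is avoidable. If $\G$ is symmetric with least group size $k$, then $|S_t|\leq n-k$. So a group of size $k$ satisfies \eqref{eq:idle} whenever $|U^-(\y)|\geq n-k$.

It remains to treat a symmetric family when $|U^-(\y)|<n-k$. As long as $U^+$ is nonempty, activate a group of size $k$ that meets $U^+$ and misses $U^-$. The state strictly increases, say from $\y$ to $\y'$. The set $U^-$ gains no agent, because $y'_i\leq f_i(\y)\leq f_i(\y')$ for $i\notin U^-(\y)$. So this can be repeated, and $U^+$ is empty after at most $H$ steps. From then on, activate groups that meet $U^-$. The state strictly decreases and, by the mirrored inequality, $U^+$ stays empty. An equilibrium follows within $H$ further steps.
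\end{IEEEproof}

We next construct a lower path that stays below an upper path even when the two are shifted in time. For integers $\alpha\leq0\leq\beta$, say that $(\dd,\cc)$ is \emph{$[\alpha,\beta]$-ordered from time $T$} if $\cc(t+1)=F(\cc(t))$ and $\dd(t+1)=F(\dd(t))$ for all $t\geq T$, and
\begin{equation}\label{eq:ordered}
 \dd(u)\leq\cc(v)\quad\text{if } u,v\geq T \text{ and } \alpha\leq u-v\leq\beta.
\end{equation}
The key step is that the range of shifts can always be widened at one of its two ends.

\begin{lemma}[Widening]\label{le:widen}
Suppose that $\G$ is not split and that $\x$ lies in an invariant box of height $H$. If a lower and an upper path from $\x$ are $[\alpha,\beta]$-ordered from time $T$, where $\beta-\alpha<H$, then some lower and upper paths from $\x$ are $[\alpha-1,\beta]$-ordered or $[\alpha,\beta+1]$-ordered from time $T+3H$.
\end{lemma}
\begin{IEEEproof}
Let $(\dd,\cc)$ be the given paths. For $t\geq T$, define the running extrema
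\[
 \overline{\cc}(t)=\bigvee_{r=T}^{t}\cc(r),\qquad
 \underline{\dd}(t)=\bigwedge_{r=T}^{t}\dd(r).
\]
Each changes at most $H$ times. Hence one of the $2H+1$ times $t\in\{T-\alpha,\ldots,T-\alpha+2H\}$ satisfies
\begin{equation}\label{eq:record}
 \overline{\cc}(t+1)=\overline{\cc}(t),\qquad
 \underline{\dd}(t+\alpha+1)=\underline{\dd}(t+\alpha).
\end{equation}
Fix this $t$ and consider the two pairs of times
\[
 (u_1,v_1)=(t+\beta+1,\,t),\qquad (u_2,v_2)=(t+\alpha,\,t+1).
\]
Their shifts $u_j-v_j$ are $\beta+1$ and $\alpha-1$, and all four times lie between $T$ and $T+3H$. By \eqref{eq:ordered} and \eqref{eq:record},
\begin{align*}
 \dd(u_1)&\leq\cc(t+1)\leq\overline{\cc}(v_1),\\
 \underline{\dd}(u_1)&\leq\dd(t+\beta)\leq\cc(v_1),\\
 \dd(u_2)&\leq\cc(t)\leq\overline{\cc}(v_2),\\
 \underline{\dd}(u_2)&\leq\dd(t+\alpha+1)\leq\cc(v_2).
\end{align*}
So both pairs $(u,v)$ satisfy
\begin{equation}\label{eq:repair}
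 \dd(u)\leq\overline{\cc}(v),\qquad \underline{\dd}(u)\leq\cc(v).
\end{equation}

Let $E_j=\{i\mid d_i(u_j)>c_i(v_j)\}$ be the set of agents who violate the order at the $j$th pair. The sets $E_1$ and $E_2$ are disjoint, since by \eqref{eq:ordered} a common agent $i$ would satisfy
\begin{align*}
 d_i(t+\beta+1)&>c_i(t)\geq d_i(t+\alpha)\\
 &>c_i(t+1)\geq d_i(t+\beta+1).
\end{align*}
As $\G$ is not split, there are $j\in\{1,2\}$ and $B,B'\in\G$ with $E_j\cap B\cap B'=\emptyset$. Thus $E_j$ is the union of the avoidable sets $S=E_j\setminus B$ and $S'=E_j\setminus B'$. Write $(u,v)=(u_j,v_j)$.

We let the upper path repair $S$ and the lower path repair $S'$. Let $\cc'$ coincide with $\cc$ up to time $T$, follow $F_S^+$ until time $v$, and follow $F$ afterwards. Let $\dd'$ coincide with $\dd$ up to time $T$, follow $F^-_{S'}$ until time $u$, and follow $F$ afterwards. By monotonicity and induction on time,
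\begin{equation}\label{eq:apart}
 \cc'(r)\geq\cc(r),\qquad \dd'(r)\leq\dd(r)\qquad\forall r\geq0.
\end{equation}
For $i\in S$, the entry $c'_i$ does not decrease between times $T$ and $v$. So \eqref{eq:repair} and \eqref{eq:apart} give
\[
 c'_i(v)\geq\overline{c}_i(v)\geq d_i(u)\geq d'_i(u).
\]
For $i\in S'$, we similarly have
\[
 d'_i(u)\leq\underline{d}_i(u)\leq c_i(v)\leq c'_i(v).
\]
For $i\notin E_j$, the inequality $d'_i(u)\leq c'_i(v)$ follows from \eqref{eq:apart} alone. Therefore $\dd'(u)\leq\cc'(v)$, and applying $F$ repeatedly yields $\dd'(u+r)\leq\cc'(v+r)$ for all $r\geq0$. This establishes the new shift $u-v$ from time $T+3H$ on. The old shifts are preserved by \eqref{eq:apart}.
\end{IEEEproof}

Once the range is wide enough, an equilibrium lies between the two paths.

\begin{lemma}\label{le:trap}
Suppose that $\G$ is not split and that $\x$ lies in an invariant box of height $H$. Then the box contains an equilibrium $\p$ such that
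\[
 \dd(3H^2+2H)\leq\p\leq\cc(3H^2+2H)
\]
for some lower path $\dd$ and upper path $\cc$ from $\x$.
\end{lemma}
\begin{IEEEproof}
The paths $\cc(t)=\dd(t)=F^t(\x)$ are $[0,0]$-ordered from time $0$. Applying Lemma~\ref{le:widen} $H$ times gives paths that are $[\alpha,\beta]$-ordered from time $T=3H^2$, with $\beta-\alpha=H$. In particular, $\z_0=\dd(T+\beta)$ lies below each of $\cc(T),\ldots,\cc(T+H)$.

Define $\z_{j+1}=\z_j\vee F(\z_j)$. Then
\[
 \z_j\leq\cc(t)\qquad\text{for } T+j\leq t\leq T+H.
\]
Indeed, if this holds for $j$ and $T+j+1\leq t\leq T+H$, then $\z_j\leq\cc(t)$ and $F(\z_j)\leq F(\cc(t-1))=\cc(t)$.

The sequence $(\z_j)$ is nondecreasing, and it is constant after its first repetition. Hence $\z_{H+1}=\z_H$, that is, $F(\z_H)\leq\z_H$. The iterates of $\z_H$ under $F$ are therefore nonincreasing, and $\p=F^H(\z_H)$ is an equilibrium. Applying $F^H$ to $\z_0\leq\z_H\leq\cc(T+H)$ gives
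\[
 \dd(T+\beta+H)\leq\p\leq\cc(T+2H).
\]
Since $\beta\leq H$ and $F(\p)=\p$, also $\dd(T+2H)\leq\p$.
\end{IEEEproof}

The population need not reach this particular equilibrium. However, it can be confined to whichever side of it we prefer, and this halves the problem.

\begin{theorem}[Equilibration criterion]\label{th:criterion}
For a symmetric or upward closed family $\G$, the following are equivalent:
\begin{enumerate}
\item $\G$ is not split.
\item In every monotone population on $\N$ and from every state, some activation sequence reaches an equilibrium in at most $4H(H+1)$ steps, where $H=n(q-1)$.
\item Every monotone population on $\N$ almost surely equilibrates under $\G$.
\item Every coordinating population on $\N$ almost surely equilibrates under $\G$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume 1). We prove the bound in 2) for every state $\x$ in an invariant box $[\bm a,\bm b]$ of height $H$, by induction on $H$. If $H=0$, then $\x$ is an equilibrium. Otherwise, take $\p$, $\cc$, and $\dd$ from Lemma~\ref{le:trap}. The boxes $[\bm a,\p]$ and $[\p,\bm b]$ are invariant, and their heights add up to $H$. Pick one of height at most $H/2$, and apply Lemma~\ref{le:follow} to $\dd$ if it is the first and to $\cc$ if it is the second. Either an equilibrium is reached within $3H^2+4H$ steps, or the picked box is reached in $3H^2+2H$ steps. In the latter case, by induction, the total is at most
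\[
 3H^2+2H+4\cdot\frac H2\Big(\frac H2+1\Big)=4H(H+1).
\]

Assume 2), and divide time into blocks of length $\ell=4H(H+1)$. By Assumption~\ref{as:random}, each block ends at an equilibrium with conditional probability at least $K^\ell$. Equilibria are never left, so 3) follows. Finally, 3) implies 4) by Proposition~\ref{pr:monotone}, and 4) implies 1) by Lemma~\ref{le:split}.
\end{IEEEproof}

Unlike the cubic-length single-agent sequences of \cite{source,aracena}, the sequence in 2) depends on the population and the initial state.

\section{The threshold in network games}
For symmetric families, the criterion becomes a bound on the group size, and the counterexample can be taken to be an ordinary network game. Consider binary best-responders who play the $2\times2$ identity payoff matrix against each neighbor. Each tends to the majority choice of her neighbors. With ties broken in favor of $1$, the population is monotone and hence coordinating.

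\begin{theorem}[Three-quarters threshold]\label{th:quarters}
Let $\G$ be a symmetric family with least group size $k$, for example the family of all groups of size $k$.
\begin{enumerate}
\item If $k\leq(3n+1)/4$, then every monotone population, and so every coordinating population, almost surely equilibrates under $\G$. If it is binary, an equilibrium can be reached from every state in at most $4n(n+1)$ steps.
\item If $k>(3n+1)/4$, then some network of $n$ best-responders with the identity payoff matrix has a state from which no sequence of groups of size at least $k$ reaches an equilibrium, regardless of how ties are broken.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $s=n-k$. The condition in 1) reads $n\leq4s+1$. Then, of any two disjoint sets, one has at most $2s$ agents. That set is the union of two sets of at most $s$ agents, each of which is missed by a group of size $k$. The intersection of these two groups misses the whole set. So $\G$ is not split, and Theorem~\ref{th:criterion} applies.

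The condition in 2) reads $n\geq4s+2$. Partition $\N$ into $L$ and $R$ with $|L|,|R|\geq2s+1$, and take the complete bipartite network between them. If $\x$ differs from $\one_L$ in at most $s$ entries, then a strict majority of $L$ chooses $1$ and a strict majority of $R$ chooses $0$. Hence $F(\x)=\one_R\neq\x$. At most $s$ agents are inactive, so the next state differs from $\one_R$ in at most $s$ entries. The same holds with $L$ and $R$ exchanged, and no equilibrium is reachable from $\one_L$.
\end{IEEEproof}

So the majority game on a balanced complete bipartite network is a worst case among all monotone populations, with any number of choices. The mixed-network result \cite[Theorem~2]{source} has the same threshold.

\begin{corollary}
Consider the binary network games on $n$ agents in which each agent has a coordination payoff matrix and a coordinating tie breaker, and follows best response, imitation, or rational imitation, as defined in \cite{source}. All of them almost surely equilibrate under the family of all groups of size $k$ if and only if $k\leq(3n+1)/4$.
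\end{corollary}
\begin{IEEEproof}
These games are coordinating populations \cite[Propositions~1 and~5]{source}, and they include the network in part 2) of Theorem~\ref{th:quarters}.
\end{IEEEproof}

\section{Relation to supermodular games}
Section~\ref{sec:convergence} uses only monotonicity, so it also covers populations that are not coordinating. A game with the ordered strategy set $\C$ is \emph{supermodular} if each agent's gain from raising her strategy is nondecreasing in the strategies of the others. In such a game, the largest best response of each agent is nondecreasing in the state \cite{topkis}.

\begin{corollary}
Let the agents revise to their largest best responses under a random activation sequence over all groups of size $k$. A pure Nash equilibrium is almost surely reached, from every state of every $n$-player supermodular game with a finite totally ordered strategy set, if and only if $k\leq(3n+1)/4$.
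\end{corollary}
\begin{IEEEproof}
The population is monotone, and its equilibria are Nash equilibria. So part 1) of Theorem~\ref{th:quarters} gives sufficiency. The game in part 2) is supermodular. At every state reachable from $\one_L$, best responses are unique and some agent is not playing hers. This gives necessity.
\end{IEEEproof}

Potential games behave differently. For $k\geq2$, the family of all groups of size $k$ contains no singleton, so it fails the separability condition of \cite{coucheney}.

\section{The number of groups}
For families that are neither symmetric nor upward closed, there are further obstructions. Two are immediate. An agent who belongs to no group may stay dissatisfied forever. Two agents who belong to exactly the same groups may copy each other and swap their choices forever. Both obstructions can be removed with only $\lceil\log_2(n+1)\rceil$ groups, by giving the agents distinct nonzero membership vectors. Can so few shared clocks replace the $n$ private clocks of \cite{source}? They cannot.

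\begin{theorem}[Lower bound on the number of groups]\label{th:few}
Let $\G$ be any family of $m$ groups, where $n\geq4m^3$. Then some binary coordinating population has a state from which no activation sequence reaches an equilibrium.
\end{theorem}

The population below records which groups were last overwritten as a whole, and keeps a checksum in those groups. The checksum forces comparable reachable states to carry the same information, so that monotonicity no longer restricts the protocol on them. We borrow the encoding of a bit by two complementary agents, used for monotone networks in \cite{melliti16}, and Berger's idea of detecting one-directional changes by storing a count \cite{berger}.

\begin{IEEEproof}
In view of the two obstructions above, assume that every agent belongs to a group and that no two agents belong to the same groups.

\textit{Step 1: Allocating the agents.}
Form a list of sets as follows. For each $(B,B_1,B_2)\in\G^3$ with $B\neq B_1$ and $B_1\neq B_2$, list $B\cap B_1$ twice and $(B\cap B_2)\setminus B_1$ twice. In addition, list each $B\in\G$ $4m$ times. The length of the list is
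\[
 4m(m-1)^2+4m^2\leq4m^3\leq n.
\]
By Lemma~\ref{le:hall} in the appendix, there is a nonempty $W\subseteq\N$ such that the listed sets that meet $W$ have distinct representatives in $W$.

Call the distinct nonempty sets $B\cap W$, $B\in\G$, the \emph{traces}, and fix one group for each trace. From now on, $A,B,B_1,B_2$ denote traces. Say that $B_1$ \emph{cuts} $B$ if both $B\cap B_1$ and $B\setminus B_1$ are nonempty. The representatives provide the following mutually disjoint ordered pairs of agents for each trace $B$:
\begin{itemize}
\item a \emph{register} of $B$, consisting of $2m$ pairs in $B$;
\item for each $B_1$ that cuts $B$ and each $B_2$ that meets $B\setminus B_1$, a \emph{test} $(B,B_1,B_2)$ of $B$, consisting of a first pair in $B\cap B_1$ and a second pair in $(B\cap B_2)\setminus B_1$.
\end{itemize}
There is at least one test. Indeed, two agents in the register of a trace $B$ are separated by some trace $B_1$, and then $(B,B_1,B)$ is a test.

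A pair is \emph{valid} if its choices are $01$ or $10$, in which case it holds the bit $0$ or $1$, respectively. Let $\sigma(\x)$ be the number of agents in tests who choose $1$. Then
\begin{equation}\label{eq:range}
 0\leq\sigma(\x)\leq4m(m-1)^2<4^m.
\end{equation}

\textit{Step 2: The admissible states.}
A trace $B$ is \emph{clean} at $\x$ if all pairs in its register and tests are valid and the two pairs of each of its tests hold the same bit. Its register then holds a number $\rho_B(\x)\in\{0,\ldots,4^m-1\}$. The trace is \emph{marked} if one of its tests has two valid pairs that hold different bits. No trace is both clean and marked. Let $\X$ consist of the states at which
\begin{enumerate}
\item[(a)] every trace is clean or marked;
\item[(b)] whenever $B_1$ cuts $B$, some test $(B,B_1,B_2)$ has a valid second pair;
\item[(c)] $\sum_{B\text{ clean}}\rho_B(\x)\equiv\sigma(\x)\pmod{4^m}$.
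\end{enumerate}
This set is nonempty: put the bit $0$ in all test pairs and fill the registers so that (c) holds.

\textit{Step 3: The tendencies on $\X$.}
For $\x\in\X$, define a state $g(\x)$ as follows. Agents outside the tests and registers receive $0$. Both pairs of a test receive the bit $1$ if its second pair holds the bit $0$ at $\x$, and both receive the bit $0$ otherwise. The second pair always changes, so $g(\x)\neq\x$.

For a trace $A$, let $\sigma_A(\x)$ be the value of $\sigma$ after the test agents in $A$ adopt these entries. The register of each trace $B$ receives the number $r_B\in\{0,\ldots,4^m-1\}$ determined by
\begin{equation}\label{eq:checksum}
 \sum_{B\subseteq A}r_B+\sum_{\substack{B\text{ clean at }\x\\ B\cap A=\emptyset}}\rho_B(\x)\equiv\sigma_A(\x)\pmod{4^m}
\end{equation}
for all traces $A$. The system has a unique solution, obtained by solving for $r_A$ in order of increasing $|A|$. Thus $g(\x)$ depends only on the choices of the test agents, the set of clean traces, and the numbers in their registers.

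\textit{Step 4: $\X$ is never left.}
Let $\x\in\X$, and let a group adopt its entries of $g(\x)$. If the group misses $W$, no test or register changes. Otherwise, let $A$ be its trace. A trace $B\subseteq A$ becomes clean. A trace disjoint from $A$ keeps its status and its register. Any other trace $B$ is cut by $A$, so by (b) it has a test $(B,A,B_2)$ with a valid second pair. That pair lies outside $A$ and keeps its bit, while the first pair lies in $A$ and receives the opposite bit. Hence $B$ becomes marked. This proves (a) at the new state, and (c) is then \eqref{eq:checksum}.

For (b), let $B_1$ cut $B$. If $A$ misses $B\setminus B_1$, the second pairs of the tests $(B,B_1,\cdot)$ do not change. Otherwise, $(B,B_1,A)$ is a test whose second pair lies in $A$ and so is valid after the step.

\textit{Step 5: Monotonicity.}
Let $\x\leq\y$ with $\x,\y\in\X$. A pair that is valid at both states holds the same bit at both, since $01$ and $10$ are incomparable. So no trace is clean at one state and marked at the other. By (a), the two states have the same clean traces, and the registers of these traces agree. By (c) and \eqref{eq:range}, $\sigma(\x)=\sigma(\y)$. As $\x\leq\y$, the test agents make the same choices at both states. Hence $g(\x)=g(\y)$.

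Now define
\[
 F(\z)=\bigvee\{g(\x)\mid\x\in\X,\ \x\leq\z\},
\]
where the empty maximum is the all-zero state. This binary population is monotone, hence coordinating, and $F=g$ on $\X$ by the previous paragraph. By Steps 3 and 4, $\X$ contains no equilibrium and is never left.
\end{IEEEproof}

\begin{example}
Label $n=2^d$ agents by binary strings of length $d$. For each position and each bit, form the group of agents who have that bit in that position. Any two agents belong to disjoint groups of this family, so it is not split and has neither of the two immediate obstructions. Nevertheless, it has only $2d$ groups. By Theorem~\ref{th:few}, it fails for some coordinating population whenever $d\geq18$.
\end{example}

\section{Conclusion}
The one-at-a-time assumption in the equilibration theorem for coordinating populations can be relaxed to random groups of any fixed size up to $(3n+1)/4$, and no further. For symmetric and upward closed families, the only obstruction is a division of the agents into two sides on each of which all groups pairwise overlap. When it is absent, a binary population is always within quadratically many steps of an equilibrium. This bounds the length of a suitable activation sequence; we have not determined the expected time under random activation.

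For arbitrary families, our answer is partial. The least number of groups that equilibrates all coordinating populations exceeds $(n/4)^{1/3}$ and is at most $n$. Is a linear number necessary? A first case to decide is that of agents on a square grid who are activated one row or one column at a time. A positive result there would show that $O(\sqrt n)$ groups suffice.

\appendix
\begin{lemma}\label{le:hall}
For any list of at most $n$ subsets of $\N$, possibly with repetitions, there is a nonempty $W\subseteq\N$ such that each listed set $C$ that meets $W$ can be assigned an agent of $C\cap W$, with no agent assigned twice.
\end{lemma}
\begin{IEEEproof}
Let $\nu(W)$ be the number of entries of the list that meet $W$. Since $\nu(\N)\leq n$, there is an inclusion-minimal nonempty set $W$ with $\nu(W)\leq|W|$. Suppose that the assignment does not exist. By Hall's theorem \cite{hall}, some $j\geq1$ of the entries that meet $W$ together cover a nonempty subset $Y$ of $W$ with $|Y|<j$. None of them meets $W\setminus Y$, so
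\[
 0\leq\nu(W\setminus Y)\leq\nu(W)-j<|W|-|Y|.
\]
Thus $W\setminus Y$ is a nonempty proper subset of $W$ with the same property, contradicting minimality.
\end{IEEEproof}

\end{document}
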